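# A short proof of the duality-gap error estimate for neural Monge maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-min solvers for the Monge problem return an approximate map together with a dual variable. Fan, Liu, Ma, Zhou and Chen bounded the weighted $L^2$ error of such a map by two duality gaps, for a class of general costs. We give a short, self-contained proof of their estimate, under the same hypotheses and with the same constant. It uses only the sign of a Hessian at a minimum point and the midpoint inequality for a convex function. The lower bound on the weight is misstated in the original theorem. We prove the corrected bound, and two examples show that the corrections are necessary and that the constant is sharp.

## 1 Introduction

Optimal transport (OT) maps between distributions that are known only through samples are often computed with neural networks. For probability distributions $\rho_a,\rho_b$ on $\mathbb R^d$ and a cost $c$, the object sought is the **Monge map** $T_*$, which solves the **Monge problem**

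$$
\min_{R_\sharp\rho_a=\rho_b}\int c(x,R(x))\,d\rho_a(x). \tag{1}
$$

Fan et al. (2021) approach (1) through a max-min problem. Their main theorem (Theorem 4 of the arXiv version, to which we refer throughout) controls the error of an approximate solution by its duality gaps. The proof differentiates an implicitly defined minimizer, inverts a Hessian, and passes through the exact solution of the inner optimization problem.

**Our contribution** has two parts: 1) we prove the estimate without any of these devices; 2) we determine the correct lower bound on the weight. The bound printed in the original theorem is false, so we prove the one that the original computation supports. Remark 1 lists the differences.

## 2 A brief background of the max-min problem

All maps below are Borel. For a map $R:\mathbb R^d\to\mathbb R^d$ and a multiplier $g\in L^1(\rho_b)$, the Lagrangian of (1) is

$$
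\mathcal L(R,g)=\int\big[c(x,R(x))-g(R(x))\big]\,d\rho_a(x)+\int g\,d\rho_b .
$$

The max-min problem is $\sup_g\inf_R\mathcal L(R,g)$. The precise class of multipliers in the supremum will not matter. At a saddle point $(\bar T,\bar f)$, the max-min value equals $\mathcal L(\bar T,\bar f)$. The multiplier cancels on feasible maps:

$$
R_\sharp\rho_a=\rho_b\quad\Longrightarrow\quad \mathcal L(R,g)=\int c(x,R(x))\,d\rho_a(x)\quad\text{for every } g. \tag{2}
$$

For a computed pair $(T,f)$, put $\ell=\inf_R\mathcal L(R,f)$. The two **duality gaps** are

$$
\mathcal E_1(T,f)=\mathcal L(T,f)-\ell,\qquad \mathcal E_2(f)=\sup_g\inf_R\mathcal L(R,g)-\ell .
$$

## 3 Proposed approach

Let $f(y)=\inf_x\{\varphi(x)+c(x,y)\}$. We work with the slack in the Kantorovich constraint,

$$
S(x,y)=\varphi(x)+c(x,y)-f(y)\ \ge\ 0,
$$

viewed as a function of both variables at once.

**Comparison with the original proof.** Both proofs first show that $S$ is convex in $y$, and then convert this convexity into an error bound. Each stage is shortened.

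- (**Convexity**: a formula vs a sign.) Fan et al. compute $\nabla^2f$ with the implicit function and envelope theorems, and estimate the result with a lemma on inverse matrices. We observe that the joint Hessian of $S$ is nonnegative wherever $S$ vanishes, and test it on one vector.
- (**Comparison map**: the minimizer vs the midpoint.) Fan et al. introduce the exact inner minimizer $T_f$, exchange an infimum with an integral, expand twice around $T_f$, and apply the triangle inequality. We insert the explicit map $(T+T_*)/2$ into $\mathcal L$. The existence and measurability of $T_f$ are then not needed.

## 4 Error estimation via duality gaps

The hypotheses are those of Fan et al.

**Assumption 1** (cost). The cost $c\in C^2(\mathbb R^d\times\mathbb R^d)$ has a finite lower bound. Each map $y\mapsto\partial_xc(x,y)$ is one-to-one, each matrix $\partial_{xy}c(x,y)=(\partial_{x_i}\partial_{y_j}c)_{ij}$ is nonsingular, and $\partial_{yy}c(x,y)$ depends on $y$ only.

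**Assumption 2** (marginals). Both marginals have compact support, and $\rho_a$ has a Lebesgue density.

**Assumption 3** (dual variable). We have $f(y)=\inf_x\{\varphi(x)+c(x,y)\}$ with $f,\varphi\in C^2(\mathbb R^d)$. For each $y$ the infimum is attained at exactly one point $x_y$, where $\varphi+c(\cdot,y)$ has a positive definite Hessian.

Let $\lambda(y)$ be the largest eigenvalue of that Hessian, and let $\sigma(x,y)$ be the smallest singular value of $\partial_{xy}c(x,y)$. Set

$$
\kappa(y)=\frac{\sigma(x_y,y)^2}{\lambda(y)}>0 .
$$

**Theorem 1** (A posteriori error estimate). *Let Assumptions 1–3 hold, and suppose the max-min problem has a saddle point $(\bar T,\bar f)$ with $\bar T=T_*$ $\rho_a$-almost everywhere. Then for every map $T$ there is a Borel weight $\beta>0$ such that*

$$
\|T-T_*\|_{L^2(\beta\rho_a)}\le\sqrt{2\big(\mathcal E_1(T,f)+\mathcal E_2(f)\big)} . \tag{3}
$$

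*For each $x$, we have $\beta(x)\ge\kappa(y)/2$ at some point $y$ of the segment $[T(x),T_*(x)]$. In particular,*

$$
\beta(x)\ \ge\ \inf_{y\in\mathbb R^d}\frac{\sigma(x_y,y)^2}{2\lambda(y)} . \tag{4}
$$

**Proof.** By Assumption 1, the matrix $Q(y)=\partial_{yy}S(x,y)$ does not depend on $x$.

*Step 1: convexity.* Fix $y,v\in\mathbb R^d$, and write $A=\partial_{xy}c(x_y,y)$ and $\lambda=\lambda(y)$. The $C^2$ function $S\ge0$ vanishes at $(x_y,y)$, so its joint Hessian there is positive semidefinite. The $xx$ block is at most $\lambda I$. Testing on $(u,v)$ with $u=-Av/\lambda$ gives

$$
0\le\lambda|u|^2+2u^\top Av+v^\top Q(y)v=v^\top Q(y)v-\frac{|Av|^2}{\lambda}.
$$

Hence $Q(y)\succeq\kappa(y)I$.

*Step 2: the midpoint.* Define

$$
\beta(x)=\tfrac12\min_{y\in[T(x),T_*(x)]}\lambda_{\min}(Q(y)).
$$

This is a continuous function of the two endpoints, hence Borel. By Step 1 it has the stated lower bound, and so it is positive. The function $y\mapsto S(x,y)-\beta(x)|y|^2$ is convex on the segment. Its midpoint inequality, with $M=(T+T_*)/2$, reads

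$$
\tfrac12\beta(x)|T(x)-T_*(x)|^2+2S(x,M(x))\le S(x,T(x))+S(x,T_*(x)). \tag{5}
$$

Every map $R$ satisfies $\mathcal L(R,f)=K+\int S(x,R(x))\,d\rho_a$, where $K=\int f\,d\rho_b-\int\varphi\,d\rho_a$. The supports are compact, so $K$ and $\mathcal L(T_*,f)$ are finite, and so is $\ell\in[K,\mathcal L(T_*,f)]$. All terms of (5) are nonnegative. Integrating it and using $\mathcal L(M,f)\ge\ell$, we get

$$
\tfrac12\|T-T_*\|^2_{L^2(\beta\rho_a)}\le\big(\mathcal L(T,f)-\ell\big)+\big(\mathcal L(T_*,f)-\ell\big).
$$

The first bracket is $\mathcal E_1(T,f)$. The second is $\mathcal E_2(f)$, because (2) gives $\mathcal L(T_*,f)=\mathcal L(\bar T,\bar f)$. ∎

**Remark 1** (The printed lower bound). In place of (4), Fan et al. print

$$
\beta(x)>\min_y\frac{\sigma(x,y)}{2\lambda(y)} . \tag{6}
$$

This differs from (4) in three ways.

- The square on $\sigma$ is missing. It appears in their concavity lemma and in both gap estimates, and is lost in their definition of $\beta$.
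- The singular value is taken at $(x,y)$, although their formula for the Hessian contains $\partial_{xy}c(x_y,y)$.
- The inequality is strict, which their argument does not show.

Section 6 shows that each of the three must be corrected. For the quadratic cost $\sigma\equiv1$, and only the last difference remains. Fan et al. also give an explicit weight in terms of $T_f$; Appendix A recovers its corrected form.

**Remark 2.** The proof does not use the uniqueness of $x_y$, the injectivity of $\partial_xc$, the lower bound on $c$, or the density of $\rho_a$. The last three serve only to make $T_*$ exist and be unique. In particular, the proof also covers $c(x,y)=-x\cdot y$.

## 5 Related work

Theorem 1 is due to Fan et al. (2021), up to Remark 1, and so is the plan of deriving it from convexity in $y$. We know of no earlier proof other than theirs for this class of costs. They build on the quadratic-cost estimates of Hütter and Rigollet (2021) and Makkuva et al. (2020).

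Later duality-gap bounds assume the convexity that Step 1 derives. Rout et al. (2022) and Tarasov et al. (2026) treat the quadratic cost with a strongly convex potential. Kolesov et al. (2024, Theorem 4.2) allow general costs but assume that $c(x,\cdot)-f$ is strongly convex. Asadulaev et al. (2024) assume a strongly convex cost functional. Gallouët et al. (2022) and Selitskiy and Millard (2026) prove stability estimates of a different kind, which rely on regularity of the optimal potential or of the marginals.

Both of our tools are classical. Step 1 is the Schur complement inequality for the Hessian at a contact point. This second-order condition is familiar from the doubling of variables for viscosity solutions (Crandall et al., 1992) and from the geometry of OT (McCann, 2014). Step 2 is the parallelogram argument behind the Hilbert projection theorem. Repin (2000) used such midpoint inequalities for a posteriori estimates in uniformly convex variational problems. We claim only their application to this theorem, and the corrections.

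## 6 Examples

In both examples $d=1$ and $\rho_a$ is uniform on $[0,1]$. We identify $T_*$ by the following test. Suppose that $R_\sharp\rho_a=\rho_b$, and that $R(x)$ is the only minimizer of $c(x,\cdot)-g$ for each $x$. Then

$$
\mathcal L(R,g')=\mathcal L(R,g)\le\mathcal L(R',g)\quad\text{for all } R',g',
$$

with strict inequality unless $R'=R$ almost everywhere. So $(R,g)$ is a saddle point, and by (2) $R$ is the unique Monge map.

### 6.1 The square, the strict inequality and the constant

Fix $0<s\le1$. Take $c(x,y)=\frac12(sx-y)^2$, $\varphi=f=0$, and $\rho_b$ uniform on $[1,1+s]$. Assumptions 1–3 hold, with $x_y=y/s$, $\sigma=s$, $\lambda=s^2$ and $\kappa=1$. The test applies with $g(y)=y=\inf_x\{sx+\frac12+c(x,y)\}$, and gives $T_*(x)=sx+1$.

Let $T(x)=sx-1$. Then $\ell=0$ and $\mathcal E_1=\mathcal E_2=\frac12$. Since $|T-T_*|=2$, a weight satisfies (3) exactly when $\int\beta\,d\rho_a\le\frac12$.

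However, (6) demands $\beta>1/(2s)$. The case $s=1$ rules out a strict inequality. The case $s<1$ rules out the unsquared bound, even with $\ge$. Our weight is $\beta\equiv\frac12$, and it gives equality in both (3) and (4).

### 6.2 The point at which $\sigma$ is evaluated

Take $\rho_b=\rho_a$ and

$$
c(x,y)=\tfrac12(\arctan x-y)^2,\qquad \varphi(x)=\tfrac12\log(1+x^2)-\tfrac12\arctan^2x .
$$

Then $\partial_x(\varphi+c)=(x-y)/(1+x^2)$, so $x_y=y$ and $f(y)=\varphi(y)+c(y,y)$. Assumptions 1–3 hold, with

$$
\lambda(y)=\frac1{1+y^2},\qquad\sigma(x,y)=\frac1{1+x^2},\qquad S(x,y)=\int_x^y\frac{y-u}{1+u^2}\,du .
$$

Since $S(x,y)>0$ for $y\ne x$, the test with $g=f$ gives $T_*=\mathrm{Id}$ and $\mathcal E_2=0$. For $T(x)=x+t$ with $t>0$, we have

$$
\mathcal E_1=\int_0^1S(x,x+t)\,dx\le\frac{\pi t}{2}.
$$

On $[0,1]$ we also have $\min_y\sigma(x,y)^2/(2\lambda(y))\ge\frac18$. If (4) held with $\sigma(x,y)$ in place of $\sigma(x_y,y)$, then (3) would give $t^2/8\le\pi t$. This fails for $t>8\pi$.

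## 7 Conclusion and limitation

The error estimate of Fan et al. follows from one second-derivative test and one midpoint inequality, both applied to the Kantorovich slack. With the weight bound stated as in (4), its constant cannot be improved.

**Limitation.** As in the original theorem, $f$ must be $c$-concave and $\partial_{yy}c$ must not depend on $x$. A weight bounded away from zero is guaranteed when $\inf\kappa>0$, but the hypotheses alone do not ensure this.

## Appendix A. Relation to the explicit weight of Fan et al.

This appendix is not needed for Theorem 1. It shows that (3) also holds with a weight at least as large as the corrected explicit weight of Fan et al. Only points with $T(x)\ne T_*(x)$ matter.

The function $m(x)=\inf_yS(x,y)$ is upper semicontinuous, hence Borel. Set

$$
\beta^*(x)=\frac{2\,[S(x,T(x))+S(x,T_*(x))-2m(x)]}{|T(x)-T_*(x)|^2}.
$$

Given $\varepsilon>0$, let $M(x)$ be the first point $y$ of a fixed dense sequence with $S(x,y)<m(x)+\varepsilon$. Then $M$ is Borel, and (5) holds for $\beta^*$ and this $M$, with $2\varepsilon$ added on the right. Integrating as before and letting $\varepsilon\to0$ gives (3) for $\beta^*$.

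Fan et al. take a minimizer $T_f(x)$ of $S(x,\cdot)$. They let $\omega(x)$ and $\xi(x)$ be the intermediate points in the second-order Taylor expansions from $T_f(x)$ to $T(x)$ and to $T_*(x)$. Corrected as in Remark 1, their weight is $\beta_F=\frac12\min\{\kappa(\omega),\kappa(\xi)\}$. These two expansions and Step 1 give

$$
S(x,T)+S(x,T_*)-2m\ \ge\ \beta_F\big(|T-T_f|^2+|T_*-T_f|^2\big)\ \ge\ \tfrac12\beta_F|T-T_*|^2 .
$$

Hence $\beta^*\ge\beta_F$.
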